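\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A.1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Efficient two-step estimation of the efficiency distribution under a rough production frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic frontier model whose efficiency term has the Matsuoka distribution with parameter $p$. Matsuoka, Pumi, Torrent and Valk estimate $p$ with asymptotic variance $3p^2/2$ when the frontier is multiplicative and twice continuously differentiable. We give an explicit estimator with variance $2p^2/3$, which is the Cram\'er--Rao bound for a \emph{known} frontier. It is valid for every H\"older frontier, whatever the exponent, the number of inputs and their distribution, and a variant covers monotone frontiers with jumps. Over all continuous frontiers the bound can be approached arbitrarily closely, but no estimator reaches it. We then allow gamma inefficiency of any shape $\alpha>0$, known or unknown. Root-$n$ estimation remains possible for every continuous frontier, and we determine and attain the efficiency bound for rough frontiers. The method rests on moment conditions that hold exactly on a half-line of first-step errors.
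\end{abstract}

\section{Introduction}
Since \citet{farrell}, the performance of a firm has been measured by its distance from a production frontier. In a deterministic frontier model the whole of this distance is inefficiency. Comparisons between regions or industries then rest on the distribution of inefficiency, for which the gamma law is a classical choice \citep{greene}, and the frontier becomes a nuisance parameter.

\citet{mptv} combine a nonparametric frontier in $m$ inputs with gamma inefficiency of shape $\alpha=3/2$ and unknown rate $p$. They smooth the log-outputs and estimate $p$ from the residual variance. Their Theorems 3.2 and 3.5 show that this estimator is asymptotically normal with variance $3p^2/2$, the same as for the moment estimator computed from the true errors. The frontier must be a product of twice continuously differentiable univariate functions, and the inputs must have a smooth positive density. If the frontier were known, however, maximum likelihood would have the smaller variance $2p^2/3$.

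For an unknown constant frontier and $\alpha<2$, it is known that nothing need be lost \citep{smith}. Nonparametric results of this kind have required smoothness. Let $\beta$ be the H\"older exponent of the frontier. For one input on a regular grid, \citet{dns} show that residuals can replace errors in the empirical distribution function if $1/\beta<\alpha<2-1/\beta$, and they treat a Weibull scale estimator under the same condition. At $\alpha=3/2$ this means $\beta>2$. Their bias-corrected variant, which takes the bias as known or accurately estimated, needs $\beta>5/4$. With $m$ inputs, \citet{stm} obtain the uniform rate $(\ln n/n)^{\beta/(\alpha\beta+m)}$, which at $\alpha=3/2$ is $o(n^{-1/2})$ only for $\beta>2m$. Estimators of the error variance that do not use the form of the error law meet a threshold at $\beta=m/4$ \citep{clw,dmrw}. The work closest to ours in method is \citet{rs}. For one input and exponential errors of known rate, they estimate linear functionals of a H\"older frontier without bias, starting from a one-sided bound on the frontier.

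A second related literature makes estimating equations insensitive to a nuisance parameter, either at all of its values \citep{bonhomme} or to a finite order at the true value \citep{wl,msz,bjw24,bjw26}. In likelihood models the finite-order construction projects the score off the functions of \citet{bhatt}, and it requires a first step that converges at a polynomial rate. In the Matsuoka model none of these functions is square integrable.

\medskip
\noindent\textbf{Contributions.}
First, we lower the variance in the Matsuoka model from $3p^2/2$ to the optimal value $2p^2/3$. At the same time we remove the multiplicative structure, the differentiability of the frontier and all conditions on the distribution of the inputs (Theorem \ref{t1}). One choice of tuning constants serves every $\beta>0$. Second, we settle the case of a frontier that is only continuous: variances arbitrarily close to $2p^2/3$ can be guaranteed, but $2p^2/3$ cannot (Theorems \ref{t1} and \ref{t2}). Third, for every gamma shape, known or estimated, we obtain root-$n$ estimators under continuity alone, and we find the exact efficiency bound for rough frontiers (Theorems \ref{t3} and \ref{t4}).

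Several tools are borrowed. Our estimating function for the Matsuoka model is a fractional-order counterpart of the statistic of \citet{rs}. For general shapes we use Fourier inversion as in \citet{sc}. That a gap in the support of a signal can identify the noise was observed by \citet{svb}. The lower bounds use randomly oscillating regression functions, as in \citet{wbcl}.

Section \ref{s2} sets out the model. Section \ref{s3} defines the estimators and states the results, which Section \ref{s4} discusses. Appendix A contains the statistical proofs and Appendix B the required facts about the gamma law.

\section{Production frontier model}\label{s2}
We observe independent, identically distributed pairs $(Y_i,\bs X_i)$ with
\[
Y_i=f(\bs X_i)R_i,\qquad i\in\{1,\dots,n\}.
\]
The inputs $\bs X_i$ lie in a compact box, rescaled to $B=[0,1]^m$. The frontier $f:B\to(0,\infty)$ is an unknown Borel function, and the efficiency $R_i\in(0,1)$ is independent of $\bs X_i$. With $Z_i=-\ln Y_i$, $g=-\ln f$ and $U_i=-\ln R_i$, the model reads
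\[
Z_i=g(\bs X_i)+U_i .
\]
We do not center the error, so $g$ differs by a constant from the regression function of \citet{mptv}. We write $\omega_g(t)=\sup\{|g(\bs x)-g(\bs y)|:\|\bs x-\bs y\|_\infty\le t\}$. For $0<\beta\le1$, the H\"older space $C^\beta(B)$ carries the norm $\|g\|_\beta=\|g\|_\infty+\sup_{t>0}t^{-\beta}\omega_g(t)$.

\subsection{Probability distribution of the efficiency}
The inefficiency $U_i$ has density
\[
\gamma_\theta(u)=\frac{p^\alpha}{\Gamma(\alpha)}u^{\alpha-1}e^{-pu}I(u>0).
\]
Here $\theta=p$ and $d=1$ if the shape is known, and $\theta=(\alpha,p)$ and $d=2$ otherwise. The parameter space is $\Theta=(0,\infty)^d$, the score is $\dot\ell_\theta=\nabla_\theta\ln\gamma_\theta$, and $P_{\theta,g}$ denotes the law of $(\bs X_1,Z_1)$.

The Matsuoka distribution $M(p)$ is the law of $R_i$ when $\alpha=3/2$. In that case our benchmark is the infeasible maximum likelihood estimator
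\[
\hat p_{\rm ML}=\frac{3n}{2\sum_{i=1}^nU_i},\qquad \sqrt n(\hat p_{\rm ML}-p)\dto N(0,2p^2/3).
\]

For a general shape, let $k=\lceil\alpha/2\rceil-1$. This is the largest integer for which $u^{-k}\in L_2(\gamma_\theta)$. Define
\begin{equation}\label{eJ}
\mathcal N_\theta=\mathrm{span}\{1,u^{-1},\dots,u^{-k}\},\qquad
\tilde\ell_\theta=\dot\ell_\theta-\Pi(\dot\ell_\theta\mid\mathcal N_\theta),\qquad
J(\theta)=\E_\theta\big[\tilde\ell_\theta(U)\tilde\ell_\theta(U)^\intercal\big],
\end{equation}
where $\Pi$ is componentwise orthogonal projection in $L_2(\gamma_\theta)$. For $\alpha\le2$, $J(\theta)$ is the full Fisher information. When the shape is known, Appendix B shows that
\begin{equation}\label{eJp}
J(p)=\frac{(k+1)!\,\Gamma(\alpha-k+1)}{\Gamma(\alpha)\,p^2}.
\end{equation}

\section{Proposed two-step estimation}\label{s3}
\subsection{Step 1: a crude envelope of the data}
Let $n_0=\lfloor n^{3/4}\rfloor$ and $n_1=n-n_0$. The last $n_0$ observations form a pilot sample. Partition $B$ into cubes of side $h=1/\lfloor n^{1/(2m)}\rfloor$, and let $D(\bs x)$ be the cube containing $\bs x$. We use either the local envelope of \citet{geffroy},
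\begin{equation}\label{eloc}
\hat g(\bs x)=\min\{Z_j:\ j>n_1,\ \bs X_j\in D(\bs x)\},
\end{equation}
or the free disposal hull of \citet{dst},
\begin{equation}\label{efdh}
\hat g(\bs x)=\min\{Z_j:\ j>n_1,\ \bs X_j\le\bs x\text{ componentwise}\},
\end{equation}
with $\min\emptyset=\infty$. The residuals of the remaining observations are
\[
V_i=Z_i-\hat g(\bs X_i)=U_i+\Delta_i,\qquad \Delta_i=g(\bs X_i)-\hat g(\bs X_i),\qquad i\le n_1 .
\]
All functions that we apply to residuals tend to zero at $-\infty$ and are given the value zero there. We write $v^+=\max(v,0)$.

\subsection{Step 2: estimation of the parameter $p$}
Let $\alpha=3/2$. The likelihood equation for a known frontier is $\sum_i(pU_i-3/2)=0$. We continue the function $w-3/2$ to the negative axis in a way that cancels the effect of a negative shift. Put $\kappa(w)=w-3/2$ for $w\ge0$ and, for $x>0$,
\begin{equation}\label{ekappa}
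\kappa(-x)=\frac{3}{4\sqrt\pi}\int_x^\infty(s-x)s^{-5/2}e^{-s}\,ds
=\frac{(1+x)e^{-x}}{\sqrt{\pi x}}-\Big(x+\frac32\Big)\mathrm{erfc}(\sqrt x).
\end{equation}
Let $K\in C^1(\R)$ be a probability density supported in $[1,2]$, with mean $\mu$. For $0<\delta\le1$ set
\[
\kappa_\delta(w)=\int\kappa(w-\delta s)K(s)\,ds .
\]

\begin{lemma}\label{lk}
Let $G$ have the gamma law with shape $3/2$ and rate $1$. Then
\begin{equation}\label{eexact}
\E\,\kappa_\delta(G+t)=0\qquad\text{for every }t\le\delta .
\end{equation}
The function $\kappa_\delta$ is continuously differentiable and equals $w-3/2-\mu\delta$ for $w\ge2\delta$. For $w\le2\delta$,
\[
|\kappa_\delta(w)|+|w\kappa_\delta'(w)|\le C\max(\delta,|w|)^{-1/2},
\]
where $C$ depends only on $K$.
\end{lemma}

Let $\check p=3n_1/(2\sum_{i\le n_1}V_i^+)$. Our estimator $\hat p$ is the root in $[\check p/2,2\check p]$ of
\begin{equation}\label{eest}
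\Psi_n(q)=\frac1{n_1}\sum_{i=1}^{n_1}\kappa_\delta(qV_i).
\end{equation}
Under the conditions of Theorem \ref{t1}, this root exists and is unique with probability tending to one. Here and below, an estimator whose definition fails is given an arbitrary fixed value.

\subsection{Asymptotic theory}
We work under either of the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] The frontier is continuous, and $\hat g$ is given by \eqref{eloc}.
\item[\textbf{A2.}] The frontier is nondecreasing in each input, $\bs X_1$ has a density on $B$ that is bounded away from zero and infinity, and $\hat g$ is given by \eqref{efdh}.
\end{itemize}
Under \textbf{A1} the inputs may be discrete, singular or functionally dependent. Assumption \textbf{A2} expresses free disposability and permits jumps. From now on $C$ and $c$ are positive constants that may change between occurrences. The next lemma is all that we need from Step 1.

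\begin{lemma}\label{l1}
Let $\alpha>0$ be arbitrary. There are $C,c>0$ such that, with $r_n=\omega_g(h)+Cn^{-c}$ under \textbf{A1} and $r_n=Cn^{-c}$ under \textbf{A2},
\begin{equation}\label{efirst}
\Delta_1\le r_n\ \text{ almost surely},\qquad P(\Delta_1<-r_n)\le r_n .
\end{equation}
Under \textbf{A1} the constants depend only on $m$ and on a compact subset of $\Theta$ containing $\theta$.
\end{lemma}

\begin{thm}\label{t1}
Suppose that $R_i\sim M(p)$ and that \textbf{A1} or \textbf{A2} holds.
\begin{itemize}
\item[(a)] If $\delta=\delta_n\to0$ and $r_n/\delta_n\to0$, then
\[
\hat p-\hat p_{\rm ML}=o_p(n^{-1/2})\qquad\text{and}\qquad\sqrt n(\hat p-p)\dto N(0,2p^2/3).
\]
In particular, $\delta_n=1/\ln n$ works under \textbf{A2}, and under \textbf{A1} whenever $\omega_g(t)\ln t\to0$ as $t\downarrow0$.
\item[(b)] There is $\delta_0>0$, depending only on $K$, such that for each fixed $\delta\in(0,\delta_0]$,
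\[
\sqrt n(\hat p-p)\dto N(0,\sigma_\delta^2p^2),\qquad
\sigma_\delta^2=\frac{\E[\kappa_\delta(G)^2]}{(\E[G\kappa'_\delta(G)])^2}=\frac23+O(\sqrt\delta).
\]
\end{itemize}
\end{thm}

Part (a) covers every H\"older frontier, and hence every frontier admitted by \citet{mptv}. Asymptotic confidence intervals for $p$ have two thirds of the length of theirs. The first step may be far too slow for a plug-in argument. By \eqref{eexact}, however, $\Psi_n(p)$ has mean exactly zero once $pr_n\le\delta$, so the first-step error affects only its variance.

Given any modulus $\omega$ with $\omega(0+)=0$, the choice $\delta_n=\sqrt{\omega(h)}+1/\ln n$ extends part (a) to all frontiers with $\omega_g=O(\omega)$. Part (b) needs no modulus and loses as little as we wish. One might hope that a data-driven $\delta$ would remove this last loss. No method can do so.

\begin{thm}\label{t2}
Suppose that $R_i\sim M(p)$, and fix a distribution of the inputs with a bounded density. There is no sequence of estimators $T_n$ such that $\sqrt n(T_n-p)\dto N(0,2p^2/3)$ for every $p>0$ and every continuous frontier.
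\end{thm}

Thus $2p^2/3$ is the infimum of the variances that can be guaranteed over all continuous frontiers, and the infimum is not attained. Information bounds that cannot be attained without smoothness go back to \citet{rb}. In their examples the root-$n$ rate itself fails, whereas here only the exact constant does.

\subsection{Estimating the efficiency with a general shape}
Now let $\alpha>0$ be arbitrary, known or unknown. For a smooth, compactly supported real function $\phi$, let $\phi^*(\xi)=\int\phi(t)e^{-\ii\xi t}dt$ and
\[
\psi_{\theta,\phi}(v)=\frac1{2\pi}\int_\R e^{\ii\xi v}(1-\ii\xi/p)^\alpha\phi^*(\xi)\,d\xi .
\]
This real function is smooth in $(\theta,v)$. It is bounded in $v$, locally uniformly in $\theta$, and so are its derivatives. Since $\E_\theta e^{\ii\xi U}=(1-\ii\xi/p)^{-\alpha}$, Fourier inversion gives
\begin{equation}\label{edec}
\E_\theta\,\psi_{\theta,\phi}(U+t)=\phi(t),\qquad t\in\R .
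\end{equation}
Every $\phi$ supported in $(0,\infty)$ therefore yields an analogue of \eqref{eexact}.

Fix a smooth nonzero function $\varphi\ge0$ supported in $[0,1]$. List the functions $\varphi((\cdot-a)/b)$ for positive rational $a,b$, beginning with $(a,b)=(1,1)$ and $(2,1)$. Delete each one that is a linear combination of its predecessors, and call the resulting sequence $\phi_1,\phi_2,\dots$. For $L\ge2$, let $\bs\psi_\theta=(\psi_{\theta,\phi_1},\dots,\psi_{\theta,\phi_L})^\intercal$ and
\[
s_{L,\theta}(v)=\E_\theta[\dot\ell_\theta\bs\psi_\theta^\intercal]\,\big(\E_\theta[\bs\psi_\theta\bs\psi_\theta^\intercal]\big)^{-1}\bs\psi_\theta(v),\qquad
J_L(\theta)=\E_\theta[s_{L,\theta}s_{L,\theta}^\intercal],
\]
where functions inside expectations are evaluated at $U$. So $s_{L,\theta}$ is the projection of the score on the first $L$ moment functions.

\begin{lemma}\label{lspan}
For all $\theta\in\Theta$ and $L\ge2$, the matrices $\E_\theta[\bs\psi_\theta\bs\psi_\theta^\intercal]$ and $J_L(\theta)$ are invertible. The closed linear span of $\{\psi_{\theta,\phi_l}:l\ge1\}$ in $L_2(\gamma_\theta)$ is $\mathcal N_\theta^\perp$. Consequently, $s_{L,\theta}\to\tilde\ell_\theta$ in $L_2(\gamma_\theta)$ and $J_L(\theta)$ increases to $J(\theta)$ as $L\to\infty$.
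\end{lemma}

Let $\check\theta$ match the mean of the gamma law, and also its variance if $d=2$, to those of $V_1^+,\dots,V_{n_1}^+$. Define $\hat\theta_L$ as the root nearest to $\check\theta$ of
\[
S_n(\vartheta)=\frac1{n_1}\sum_{i=1}^{n_1}s_{L,\vartheta}(V_i).
\]

\begin{thm}\label{t3}
Let $\theta\in\Theta$ be arbitrary.
\begin{itemize}
\item[(a)] Under \textbf{A1} or \textbf{A2}, $\sqrt n(\hat\theta_L-\theta)\dto N(0,J_L(\theta)^{-1})$ for every fixed $L\ge2$.
\item[(b)] Let $\omega\ge0$ satisfy $\omega(0+)=0$. There is a deterministic sequence $L_n\to\infty$, not depending on $\theta$, $f$ or the distribution of the inputs, such that
\begin{equation}\label{eeff}
\sqrt n(\hat\theta_{L_n}-\theta)=\frac1{\sqrt n}\sum_{i=1}^nJ(\theta)^{-1}\tilde\ell_\theta(U_i)+o_p(1)\dto N\big(0,J(\theta)^{-1}\big)
\end{equation}
under \textbf{A2}, and under \textbf{A1} whenever $\omega_g(t)=O(\omega(t))$ as $t\downarrow0$.
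\end{itemize}
\end{thm}

For $\alpha\le2$, shape and rate are thus estimated jointly as well as if the frontier were known. In particular, the value $\alpha=3/2$ can be tested by a Wald test. For $\alpha>2$ some information is lost, and the next theorem shows that this loss is unavoidable. Call $\mathcal L:\R^d\to[0,\infty)$ \emph{subconvex} if its sublevel sets are closed, convex and symmetric.

\begin{thm}\label{t4}
Suppose that the inputs have a bounded density. Fix $\theta\in\Theta$ and $\beta\in(0,1]$ with $4k\beta<m$, and let $\mathcal G$ be any ball of positive radius in $C^\beta(B)$. For all estimators $T_n$ and every bounded subconvex $\mathcal L$,
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|t|\le A,\ g\in\mathcal G}\E_{\theta+t/\sqrt n,\,g}\,\mathcal L\big(\sqrt n(T_n-\theta)-t\big)\ \ge\ \int\mathcal L\,dN\big(0,J(\theta)^{-1}\big).
\]
If $\mathcal L$ is continuous, equality holds for the estimator of Theorem \ref{t3}(b) with first step \eqref{eloc} and $\omega(t)=1/\ln(e/t)$.
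\end{thm}

By \eqref{eJp}, the optimal variance for $p$ with known shape is $p^2/\alpha$ for $\alpha\le2$, $p^2/2$ for $2\le\alpha\le4$, and $(\alpha-1)p^2/6$ for $4\le\alpha\le6$. It is finite for every $\alpha$. Small oscillations of the frontier perturb the error law in the directions $\gamma_\theta^{(j)}/\gamma_\theta$, $j\ge1$, and only the first $k$ of these are square integrable.

\section{Conclusion and discussion}\label{s4}
In the Matsuoka model, ignorance of a H\"older or monotone frontier has no first-order cost for inference on the efficiency distribution, in any dimension. Under continuity alone the cost can be made arbitrarily small but cannot be removed. For a general gamma shape, the information left by a rough frontier is the matrix $J(\theta)$ in \eqref{eJ}.

These results concern the efficiency parameters, and we claim no new rate for the frontier itself. The exact moment conditions use the gamma specification, including its behavior near zero, and we have not studied misspecification. The theory is asymptotic. The choice of $\delta$, $L$ and the pilot size in small samples remains to be investigated.

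\section*{Appendix A. Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{l1}}]
Let $\bar\alpha$ bound the shape on the compact set, and put $u_n=n^{-1/(8\bar\alpha)}$. Then $F_n:=P(U\le u_n)\ge cn^{-1/8}$. There are $h^{-m}\le\sqrt n$ cubes.

Assume \textbf{A1}. Since $U_j\ge0$, we have $\hat g\ge g-\omega_g(h)$. If $D(\bs X_1)$ contains a pilot input $\bs X_j$ with $U_j\le u_n$, then $\Delta_1\ge-\omega_g(h)-u_n$. With $\pi_D=P(\bs X_1\in D)$, the probability that there is no such input equals
\[
\sum_D\pi_D(1-\pi_DF_n)^{n_0}\le\frac{h^{-m}}{n_0F_n}\le Cn^{-1/8}.
\]

Assume \textbf{A2}. Now $g$ is nonincreasing, so $\hat g\ge g$. The cubes that touch a face $\{x_j=0\}$ have total probability at most $Ch$. For any other cube $D$, with lower corner $\bs a$, let $o_D=g(\bs a-h\bs1)-g(\bs a+h\bs1)\ge0$. The cubes form at most $mh^{1-m}$ chains in the direction $\bs1=(1,\dots,1)$. Telescoping along each chain gives
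\[
\sum_Do_D\le2mh^{1-m}\big(g(\bs0)-g(\bs1)\big).
\]
Hence the cubes with $o_D>\sqrt h$ have total probability at most $C\sqrt h$. The cube $D-h\bs1$ contains a pilot input with $U_j\le u_n$ except with probability $\exp(-cn_0h^mF_n)\le\exp(-cn^{1/8})$. When it does, $\hat g\le g+o_D+u_n$ on $D$. These bounds give \eqref{efirst}.
\end{proof}

By \eqref{efirst}, $|V_1^+-U_1|\le r_n+U_1I(\Delta_1<-r_n)$. Since $U_1$ and $\Delta_1$ are independent, for $r_n\le1$ we obtain
\begin{equation}\label{eL2}
\E(V_1^+-U_1)^2\le Cr_n,\qquad \E\min(1,|\Delta_1|)\le2r_n,
\end{equation}
locally uniformly in $\theta$. In particular, $\check p$ and $\check\theta$ are consistent. Let $\mathcal F_n$ be the $\sigma$-field generated by the pilot sample and all the inputs. The $\Delta_i$ are $\mathcal F_n$-measurable, and $U_1,\dots,U_{n_1}$ are independent of $\mathcal F_n$.

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
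Write $G_i=pU_i$. In both parts $r_n/\delta\to0$, so we may assume $pr_n\le\delta$. Then
\begin{equation}\label{eind}
I(pV_i\le8\delta)\le I(G_i\le9\delta)+I(\Delta_i<-r_n),\qquad P(G_i\le9\delta)\le C\delta^{3/2}.
\end{equation}

\emph{The value at $p$.} Define $W_i=\kappa_\delta(pV_i)-(G_i-3/2)$ in part (a), and $W_i=\kappa_\delta(pV_i)-\kappa_\delta(G_i)$ in part (b). Since $p\Delta_i\le\delta$, identity \eqref{eexact} shows that the $W_i$ are independent and centered given $\mathcal F_n$. Therefore
\[
\E\Big(n_1^{-1/2}\sum_{i\le n_1}W_i\Big)^2=\E W_1^2 .
\]
Lemma \ref{lk} gives
\begin{equation}\label{eapp}
|\kappa_\delta(w)-(w^+-3/2)|\le2\delta+C\delta^{-1/2}I(w\le2\delta).
\end{equation}
In part (a), it follows from \eqref{eL2}--\eqref{eapp} that $\E W_1^2\le C(\sqrt\delta+r_n/\delta)\to0$. In part (b), $\kappa_\delta(w)-w^+$ is a fixed bounded continuous function, so $\E W_1^2\to0$ by \eqref{eL2} and bounded convergence. Thus
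\begin{equation}\label{eval}
\sqrt{n_1}\,\Psi_n(p)=o_p(1)+\frac1{\sqrt{n_1}}\sum_{i\le n_1}
\begin{cases}G_i-3/2&\text{in part (a)},\\ \kappa_\delta(G_i)&\text{in part (b)}.\end{cases}
\end{equation}

\emph{The derivative.} For $q\in[p/4,4p]$, Lemma \ref{lk} gives
\begin{equation}\label{eder0}
p\,|v\kappa_\delta'(qv)-v^+|\le C\delta^{-1/2}I(pv\le8\delta).
\end{equation}
The average of $\delta^{-1/2}I(G_i\le9\delta)$ has mean at most $C\delta$ and variance at most $C/n_1$. The average of $\delta^{-1/2}I(\Delta_i<-r_n)$ has mean at most $r_n\delta^{-1/2}\to0$. The average of $pV_i^+$ tends to $3/2$ in probability. By \eqref{eind},
\begin{equation}\label{eder}
\sup_{p/4\le q\le4p}|p\Psi_n'(q)-3/2|\le C_0\delta+o_p(1),
\end{equation}
where $C_0\ge1$ depends only on $K$. Take $\delta_0=1/(4C_0)$. With probability tending to one, $p\Psi_n'\ge1$ on $[p/4,4p]$. As $\Psi_n(p)=O_p(n^{-1/2})$, there is then exactly one root in this interval, at distance $O_p(n^{-1/2})$ from $p$. Since $\check p$ is consistent, this root is $\hat p$. The mean value theorem gives
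\[
\hat p-p=-\Psi_n(p)/\Psi_n'(\tilde q),\qquad \tilde q=p+o_p(1).
\]

\emph{Part (a).} By \eqref{eval}, \eqref{eder} and $n_1/n\to1$,
\[
\sqrt n(\hat p-p)=-\frac{2p}{3\sqrt n}\sum_{i=1}^n(G_i-3/2)+o_p(1).
\]
The delta method gives the same expansion for $\hat p_{\rm ML}$. Since $G_1$ has variance $3/2$, the claim follows.

\emph{Part (b).} The function $\lambda(w)=w\kappa_\delta'(w)-w^+$ is continuous and vanishes at $\pm\infty$. Hence $\sup_v|\lambda(qv)-\lambda(pv)|\to0$ as $q\to p$. Together with \eqref{eL2} and the law of large numbers, this gives $\Psi_n'(\tilde q)\to\E[G\kappa_\delta'(G)]/p$ in probability. The limit law now follows from \eqref{eval}. Finally, \eqref{eapp} gives $\E[\kappa_\delta(G)^2]=3/2+O(\sqrt\delta)$, the cross term being $O(\delta)$, and \eqref{eder0} gives $\E[G\kappa_\delta'(G)]=3/2+O(\delta)$.
\end{proof}

Both lower bounds use the fact that a rapidly oscillating frontier looks like additional noise.

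\begin{lemmaA}
Let the input density be bounded by $C_X$. Cut $B$ into $M^m$ congruent cubes, let $\partial$ be the union of their boundaries, and for $0<\eta<1$ put
\[
b(\bs x)=\min\{1,M\,\mathrm{dist}(\bs x,\partial)/\eta\}.
\]
Let $\tau$ take finitely many values in $[0,a]$. Attach an independent copy $\tau_D$ to each cube $D$, and set $g_\tau=g_0+b\tau_D$ on $D$. Then $P(b(\bs X_1)<1)\le2mC_X\eta$ and
\[
\|g_\tau-g_0\|_\infty\le a,\qquad\|g_\tau-g_0\|_\beta\le2a(M/\eta)^\beta\quad(0<\beta\le1).
\]
Let $Q$ be the law of $(\bs X,\,g_0(\bs X)+b(\bs X)\tau+U)$, with $\bs X$, $\tau$ and $U\sim\gamma_\theta$ independent. The total variation distance between $Q^n$ and the mixture $\E_\tau P^n_{\theta,g_\tau}$ is at most $C_Xn^2M^{-m}$.
\end{lemmaA}

\begin{proof}
The set $\{b<1\}$ has volume at most $2m\eta$. The function $g_\tau-g_0$ takes values in $[0,a]$, vanishes on $\partial$, and is Lipschitz with constant $aM/\eta$. This gives the norm bounds. Given inputs that lie in distinct cubes, the responses have the same conditional law under the two measures. Two inputs share a cube with probability at most $C_Xn^2M^{-m}$.
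\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Suppose that such $T_n$ exist, and let $\{g_j\}$ be a countable dense subset of $C(B)$. We use Lemma 8.10 of \citet{vdv}. It states that if $\sqrt n(T_n-p)$ has a limit law under every $p$ in a measurable family, then along some subsequence, for almost every $(p,t)$, the variable $\sqrt n(T_n-p)-t$ has that same limit under $p+t/\sqrt n$. Apply it with the frontier $g_j$, for each $j$. By Fubini's theorem we can fix one $p$ for which the conclusion holds for every $j$ and almost every $t$, along a subsequence depending on $j$.

For positive integers $A$, let
\[
\mathcal C_A=\big\{g\in C(B):P_{p,g}^n(\sqrt n|T_n-p|>A)\le1/2\text{ for all }n\ge A\big\}.
\]
These sets cover $C(B)$. They are closed, because $g\mapsto P_{p,g}^n$ is continuous in total variation. By Baire's theorem, some $\mathcal C_A$ contains a closed ball of radius $\epsilon>0$ about some $g_j$.

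Fix $a>0$. For $n>a^2$, let $Q_n$ be the law of $(\bs X,g_j(\bs X)+\tau+U)$, where $\tau=\epsilon$ with probability $a/\sqrt n$ and $\tau=0$ otherwise. Apply Lemma A.1 with $n$ fixed, and let $M\to\infty$ and $\eta\to0$. This gives
\begin{equation}\label{ebaire}
Q_n^n(\sqrt n|T_n-p|>A)\le1/2\qquad\text{for all large }n.
\end{equation}

We now compute the limit of the left side. Let $J=3/(2p^2)$ and $\Sigma_n=n^{-1/2}\sum_i\dot\ell_p(Z_i-g_j(\bs X_i))$, where $\dot\ell_p(u)=3/(2p)-u$. Within the subsequence attached to $j$, choose a further one along which $(\sqrt n(T_n-p),\Sigma_n)\dto(T,\Sigma)$ under $P_{p,g_j}^n$. The marginals of the limit are $N(0,1/J)$ and $N(0,J)$. By Le Cam's third lemma and the choice of $p$,
\[
\E\big[Te^{t\Sigma-t^2J/2}\big]=t
\]
for almost every $t$. The left side is smooth in $t$, so differentiation at zero gives $\E[T\Sigma]=1$. Hence $\E(T-\Sigma/J)^2=0$, that is, $\sqrt n(T_n-p)=\Sigma_n/J+o_p(1)$ along the subsequence.

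The density of $Q_n$ with respect to $P_{p,g_j}$ is $1+an^{-1/2}\rho(z-g_j(\bs x))$, where $\rho(u)=\gamma_p(u-\epsilon)/\gamma_p(u)-1$. The function $\rho$ is bounded and centered, and
\[
\E[\rho(U)\dot\ell_p(U)]=\E\,\dot\ell_p(U+\epsilon)=-\epsilon .
\]
So $Q_n^n$ is contiguous to $P_{p,g_j}^n$. By the third lemma, $\sqrt n(T_n-p)\dto N(-a\epsilon/J,1/J)$ under $Q_n^n$ along the subsequence. For large $a$ this contradicts \eqref{ebaire}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
Fix $L$ and a sequence $\bar r_n\to0$. We claim that
\begin{equation}\label{erem}
\mathcal R_{n,L}:=\sqrt n(\hat\theta_L-\theta)-\frac1{\sqrt n}\sum_{i=1}^nJ_L(\theta)^{-1}s_{L,\theta}(U_i)
\end{equation}
tends to zero in probability, uniformly over all models that satisfy \eqref{efirst} with $\bar r_n$ and have $\theta$ in a given compact set. It suffices to consider a sequence of such models with parameters $\theta_n\to\theta_*$.

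For large $n$, the functions $\phi_1,\dots,\phi_L$ vanish on $(-\infty,\bar r_n]$. By \eqref{edec}, the differences $s_{L,\theta_n}(V_i)-s_{L,\theta_n}(U_i)$ are then independent and centered given $\mathcal F_n$. They are bounded by $C\min(1,|\Delta_i|)$. So \eqref{eL2} gives
\begin{equation}\label{eS}
\sqrt{n_1}\,S_n(\theta_n)=\frac1{\sqrt{n_1}}\sum_{i\le n_1}s_{L,\theta_n}(U_i)+o_p(1)=O_p(1).
\end{equation}

For $\vartheta$ in a compact set, $s_{L,\vartheta}(v)$ and its $\vartheta$-derivative are bounded and Lipschitz in $(\vartheta,v)$. By \eqref{eL2} and Chebyshev's inequality, $S_n$ converges in probability at each point to $S(\vartheta)=\E_{\theta_*}s_{L,\vartheta}(U)$, and $\nabla S_n$ to $\nabla S$. The Lipschitz property makes both convergences locally uniform. Differentiating the identity $\E_\vartheta s_{L,\vartheta}(U)=0$ yields
\[
\nabla S(\theta_*)=-\E_{\theta_*}[s_{L,\theta_*}\dot\ell_{\theta_*}^\intercal]=-J_L(\theta_*).
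\]
Hence there is a closed ball about $\theta_*$ on which, with probability tending to one, the map $\vartheta\mapsto\vartheta+J_L(\theta_*)^{-1}S_n(\vartheta)$ is a $1/2$-contraction into the ball. Then $S_n$ has exactly one root in the ball, and its distance from $\theta_n$ is at most $2|J_L(\theta_*)^{-1}S_n(\theta_n)|=O_p(n^{-1/2})$. Since $\check\theta\to\theta_*$ in probability, this root is $\hat\theta_L$. Expanding $S_n$ about $\theta_n$ and using \eqref{eS} proves the claim. Part (a) follows with $\bar r_n=r_n$.

For part (b), take $\bar r_n=\sqrt{\omega(h)}+1/\ln n$. Let $e_{n,L}$ be the supremum of $P(|\mathcal R_{n,L}|>1/L)$ over the models that satisfy \eqref{efirst} with $\bar r_n$ and have $\theta\in[1/L,L]^d$. For each $L$ we have $e_{n,L}\to0$. We can therefore choose $L_n\to\infty$ so slowly that $e_{n,L_n}\to0$.

By Lemma \ref{l1}, each model covered by (b) satisfies \eqref{efirst} with $\bar r_n$ for all large $n$. Hence $\mathcal R_{n,L_n}=o_p(1)$. By Lemma \ref{lspan}, the centered functions $J_{L_n}(\theta)^{-1}s_{L_n,\theta}$ converge to $J(\theta)^{-1}\tilde\ell_\theta$ in $L_2(\gamma_\theta)$. So the sums in \eqref{erem} and \eqref{eeff} differ by $o_p(1)$.
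\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t4}}]
We use the H\'ajek--Le Cam theorem in the following form \citep[Theorem 3.11.5]{vw}. Suppose that experiments $(\mathbb Q_{n,t}:t\in\R^d)$ satisfy
\begin{equation}\label{elan}
\ln\frac{d\mathbb Q_{n,t}}{d\mathbb Q_{n,0}}\dto t^\intercal\Sigma-\tfrac12t^\intercal Jt,\qquad\Sigma\sim N(0,J),
\end{equation}
under $\mathbb Q_{n,0}$, jointly for finitely many $t$, with $J$ positive definite. Then for any estimators $\hat t_n$, the supremum over finite sets $F\subset\R^d$ of $\liminf_n\max_{t\in F}\E_{\mathbb Q_{n,t}}\mathcal L(\hat t_n-t)$ is at least $\int\mathcal L\,dN(0,J^{-1})$.

Let $g_0$ be the center of $\mathcal G$. If $k=0$, the gamma model with known frontier $g_0$ satisfies \eqref{elan} with $J=J(\theta)$, and the bound follows. Assume from now on that $k\ge1$.

\emph{A least favorable family.} Since $\alpha-1>2k-1\ge k$, the density $\gamma_\theta$ belongs to $C^k(\R)$. For $1\le j\le k$, the ratio $\gamma_\theta^{(j)}/\gamma_\theta$ has mean zero and is a polynomial in $1/u$ of exact degree $j$. The projection of $\dot\ell_\theta$ on $\mathcal N_\theta$ also has mean zero. So there are $c_j\in\R^d$ with
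\[
\tilde\ell_\theta=\dot\ell_\theta+\sum_{j=1}^kc_j\,\gamma_\theta^{(j)}/\gamma_\theta .
\]
Solving a Vandermonde system, choose $a_{lj}$ such that
\[
\sum_{l=0}^ka_{lj}\frac{(-l)^i}{i!}=I(i=j),\qquad 0\le i\le k,\quad1\le j\le k.
\]
Because $4k\beta<m$, we can choose $\nu>2/m$ and $\nu'$ with $\beta\nu<\nu'<1/(2k)$. Put $\epsilon=n^{-\nu'}$, $M=\lceil n^\nu\rceil$ and $\eta=1/\ln n$. Let $\tau$ equal $l\epsilon$, for $0\le l\le k$, with probability
\[
w_l(t)=\frac1{k+1}+\frac1{\sqrt n}\sum_{j=1}^k\epsilon^{-j}a_{lj}\,t^\intercal c_j .
\]
These weights sum to one and tend to $1/(k+1)$, uniformly for bounded $t$.

Apply Lemma A.1 with the parameter $\vartheta=\theta+t/\sqrt n$, and call the resulting law $Q_{n,t}$. We have $\epsilon(M/\eta)^\beta\to0$ and $n^2M^{-m}\to0$. So $g_\tau\in\mathcal G$ for large $n$, and the risk under $Q_{n,t}^n$ is at most the supremum over $g\in\mathcal G$ of the risk under $P_{\vartheta,g}^n$, plus $o(1)$. It remains to prove \eqref{elan} for $\mathbb Q_{n,t}=Q_{n,t}^n$ with $J=J(\theta)$.

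\emph{Local asymptotic normality.} Given an input with $b(\bs X)=b$, the density of $Z-g_0(\bs X)$ under $Q_{n,t}$ is
\[
q_{n,t}(u)=\sum_{l=0}^kw_l(t)\gamma_\vartheta(u-lb\epsilon).
\]
It is positive exactly for $u>0$, and
\begin{equation}\label{egrad}
\sqrt n\,\nabla_tq_{n,t}(u)=\sum_lw_l(t)\,(\dot\ell_\vartheta\gamma_\vartheta)(u-lb\epsilon)+\sum_jc_j\,\epsilon^{-j}\sum_la_{lj}\gamma_\vartheta(u-lb\epsilon).
\end{equation}
The following bounds are uniform in $b\in[0,1]$, bounded $t$ and large $n$. We have $q_{n,t}(u)\ge c\gamma_\vartheta(u-lb\epsilon)$ for each $l$. Also $|\dot\ell_\vartheta(v)|\sqrt{\gamma_\vartheta(v)}\le Ce^{-pv/4}$, because the shape exceeds $2$. So the first sum in \eqref{egrad} is at most $Ce^{-pu/4}\sqrt{q_{n,t}(u)}$ in norm. For the second, Taylor's formula gives
\[
\Big|\epsilon^{-j}\sum_la_{lj}\gamma_\vartheta(u-lb\epsilon)\Big|\le C\sup_{u-k\epsilon\le v\le u}|\gamma_\vartheta^{(j)}(v)|\le C(1+u^{-k})\gamma_\vartheta(u).
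\]
The last step holds because every power of $v$ that occurs in $\gamma_\vartheta^{(j)}(v)$ has a positive exponent. Fixing $\alpha_1\in(2k,\alpha)$, we conclude that
\[
\frac{\sqrt n\,|\nabla_tq_{n,t}(u)|}{\sqrt{q_{n,t}(u)}}\le C\big(1+u^{(\alpha_1-1)/2-k}\big)e^{-pu/4},
\]
and the right side belongs to $L_2(0,\infty)$. When $b=1$, Taylor's formula also shows that \eqref{egrad} tends to $\tilde\ell_\theta(u)\gamma_\theta(u)$ and that $q_{n,t}(u)\to\gamma_\theta(u)$, for each $u>0$.

Integrate along the segment from $0$ to $t$. It follows that $2\sqrt n(\sqrt{q_{n,t}}-\sqrt{q_{n,0}})$ has a square integrable envelope that does not depend on $b$ or $n$, and that for $b=1$ it converges pointwise to $t^\intercal\tilde\ell_\theta\sqrt{\gamma_\theta}$. Moreover $P(b(\bs X)<1)\to0$. Put $\zeta_t=2\sqrt n(\sqrt{q_{n,t}/q_{n,0}}-1)$. Under $Q_{n,0}$, dominated convergence gives
\[
\E[\zeta_t\zeta_{t'}]\to t^\intercal J(\theta)t',\qquad\E[\zeta_t^2I(|\zeta_t|>x\sqrt n)]\to0\quad(x>0).
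\]
Also $\sqrt n\,\E\zeta_t=-\E\zeta_t^2/4$, since $q_{n,t}$ integrates to one. The log-likelihood ratio is therefore
\[
2\sum_{i=1}^n\ln\Big(1+\frac{\zeta_{t,i}}{2\sqrt n}\Big)=\frac1{\sqrt n}\sum_{i=1}^n(\zeta_{t,i}-\E\zeta_t)-\tfrac12t^\intercal J(\theta)t+o_p(1),
\]
and Lindeberg's theorem gives \eqref{elan}.

\emph{Attainment.} Take any $g_n\in\mathcal G$ and $t_n\to t$. Since $\omega_{g_n}(h)\le Ch^\beta$, the proof of Theorem \ref{t3} gives \eqref{eeff} under $P^n_{\theta,g_n}$. The likelihood ratio of $P^n_{\theta+t_n/\sqrt n,g_n}$ to $P^n_{\theta,g_n}$ is that of a gamma sample, and $\E_\theta[\tilde\ell_\theta\dot\ell_\theta^\intercal]=J(\theta)$. By Le Cam's third lemma, $\sqrt n(\hat\theta_{L_n}-\theta)-t_n\dto N(0,J(\theta)^{-1})$ under $P^n_{\theta+t_n/\sqrt n,g_n}$. This gives equality for bounded continuous $\mathcal L$.
\end{proof}

\section*{Appendix B. Moment identities for the gamma distribution}

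\begin{proof}[\textbf{Proof of Lemma \ref{lk}}]
The two expressions in \eqref{ekappa} agree because they have the same second derivative and both tend to zero at infinity. Note that $3/(4\sqrt\pi)=1/\Gamma(-3/2)$. For $0<z<1$, Tonelli's theorem and the binomial series give
\begin{align*}
\int_{-\infty}^0\kappa(w)e^{-zw}dw&=\frac1{\Gamma(-3/2)}\int_0^\infty\frac{e^{zs}-1-zs}{z^2}\,s^{-5/2}e^{-s}ds\\
&=\frac1{z^2}\sum_{j\ge2}\frac{\Gamma(j-3/2)}{\Gamma(-3/2)\,j!}z^j=\frac{(1-z)^{3/2}-1+3z/2}{z^2}.
\end{align*}
The positive axis contributes $z^{-2}-3/(2z)$. So the two-sided Laplace transform of $\kappa$ converges absolutely and equals $(1-z)^{3/2}/z^2$. Since $\E e^{zG}=(1-z)^{-3/2}$, the function $t\mapsto\E\kappa(G+t)$ has transform $z^{-2}$ on $(0,1)$. It therefore equals $t^+$ almost everywhere. By Fubini's theorem, for every $t$,
\[
\E\kappa_\delta(G+t)=\int(t-\delta s)^+K(s)\,ds,
\]
which proves \eqref{eexact}.

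As the convolution of a locally integrable function with a compactly supported $C^1$ kernel, $\kappa_\delta$ is $C^1$. Its form for $w\ge2\delta$ is immediate. The integral in \eqref{ekappa} gives $|\kappa(-x)|\le Cx^{-1/2}$ and $|\kappa'(-x)|\le Cx^{-3/2}$, which proves the stated bound for $w<-2\delta$. For $|w|\le2\delta$, use $\int_{-4\delta}^{\delta}|\kappa|\le C\sqrt\delta$ and put the derivative on $K$. This gives $|\kappa_\delta(w)|\le C\delta^{-1/2}$ and $|\kappa_\delta'(w)|\le C\delta^{-3/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lspan}}]
\emph{Invertibility.} Let $\phi$ be a linear combination of $\phi_1,\dots,\phi_L$. If $\psi_{\theta,\phi}$ vanishes on $(0,\infty)$, then $\phi=0$ by \eqref{edec}. So $\E_\theta[\bs\psi_\theta\bs\psi_\theta^\intercal]$ is invertible. Next, differentiate $\E_\theta\psi_{\theta,\phi}(U)=0$ and use Frullani's formula $\ln(1-\ii\xi/p)=\int_0^\infty(1-e^{\ii\xi t})e^{-pt}t^{-1}dt$. This gives
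\[
\E_\theta[\psi_{\theta,\phi}\,\partial_\alpha\ln\gamma_\theta]=\int\phi(t)e^{-pt}\frac{dt}t,\qquad
\E_\theta[\psi_{\theta,\phi}\,\partial_p\ln\gamma_\theta]=-\alpha\int\phi(t)e^{-pt}dt .
\]
Both integrals are positive for $\phi_1$ and $\phi_2$. The ratio of the second integral to the first lies in $(1,2)$ for $\phi_1$ and in $(2,3)$ for $\phi_2$. Hence $\E_\theta[\dot\ell_\theta\bs\psi_\theta^\intercal]$ has rank $d$, and $J_L(\theta)$ is invertible.

\emph{The span.} For $s\in L_2(\gamma_\theta)$, let $H(\xi)=(1-\ii\xi/p)^\alpha\,\E_\theta[s(U)e^{\ii\xi U}]$. This function is analytic in the open upper half-plane, and it is continuous and polynomially bounded on its closure. The formula
\[
\Lambda(\phi)=\E_\theta[s(U)\psi_{\theta,\phi}(U)]=\frac1{2\pi}\int_\R H(\xi)\phi^*(\xi)\,d\xi
\]
defines a tempered distribution on $\R$. If $\phi$ has compact support in $(-\infty,0)$, then $\phi^*$ is entire and decays faster than any power on the closed upper half-plane. Cauchy's theorem then gives $\Lambda(\phi)=0$. So $\Lambda$ is supported in $[0,\infty)$.

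Suppose that $s$ is orthogonal to every $\psi_{\theta,\phi_l}$. Then $\Lambda$ annihilates $\varphi((\cdot-a)/b)$ for all rational $a,b>0$, and by continuity for all real $a>0$. Letting $b\downarrow0$ shows that $\Lambda$ vanishes on $(0,\infty)$. A distribution supported at the origin is a finite combination of derivatives of the Dirac measure, so $H$ is a polynomial. Thus, for finitely many constants $b_j$,
\[
\E_\theta[s(U)e^{\ii\xi U}]=\sum_{j\ge0}b_j(1-\ii\xi/p)^{j-\alpha}.
\]
By the Riemann--Lebesgue lemma, only indices $j<\alpha$ occur. The $j$th term is then a multiple of the characteristic function of the gamma law with shape $\alpha-j$ and rate $p$. By uniqueness of Fourier transforms, $s$ is a polynomial in $1/u$. Square integrability at zero forces its degree to be at most $k$, so $s\in\mathcal N_\theta$.

Conversely, if $s(u)=u^{-j}$ with $0\le j\le k$, then $H$ is a multiple of $(1-\ii\xi/p)^j$. So $\Lambda$ is supported at the origin and annihilates every $\phi_l$. This identifies the closed span as $\mathcal N_\theta^\perp$. The last assertion follows because projections on increasing subspaces converge to the projection on their closed span.
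\end{proof}

\begin{proof}[\textbf{Proof of \eqref{eJp}}]
With $G=pU$, the score is $(\alpha-G)/p$. Hence
\[
p^2J(p)=\min_{b_0,\dots,b_k}\E\Big(G-\sum_{j=0}^kb_jG^{-j}\Big)^2=\frac1{\Gamma(\alpha)}\min_Q\int_0^\infty Q(u)^2u^{\alpha-2k-1}e^{-u}du,
\]
where $Q$ ranges over monic polynomials of degree $k+1$. The minimizer is the monic Laguerre polynomial with parameter $\alpha-2k-1>-1$, whose squared norm is $(k+1)!\,\Gamma(\alpha-k+1)$.
\end{proof}

\end{document}
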